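# STRONG PROPAGATION OF CHAOS EXPANSIONS AND LIMITING LIKELIHOOD RATIOS FOR LARGE BLOCKS OF FEYNMAN-KAC PARTICLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law of $q$ out of $N$ particles in a genetic type approximation of a Feynman-Kac flow, when $q$ grows with $N$. The time horizon is fixed, the state spaces are standard Borel, the potentials are bounded above and away from zero, and selection is multinomial, possibly after an acceptance step. The mutation transitions are arbitrary.

We first prove that the first order expansion of Del Moral, Doucet and Peters holds in total variation for all $2\le q\le N$, with a remainder of order at most $q^3/N^2$ plus the squared norm of the first order term. Neither contribution can be removed. We then treat block sizes at which chaos may break down. For $q\le N^{1-\delta}$, with any fixed $\delta>0$, we identify the asymptotic distribution of the likelihood ratio between the block and an independent sample. It is that of an explicit product over a Poisson process, built from the genealogies of a branching process. In this range, the result determines the total variation distance up to $o(1)$, including its limiting profile at the critical block size.

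**Key words.** Feynman-Kac particle models, propagation of chaos, total variation, likelihood ratios, Poisson cluster processes.

**AMS subject classifications.** 60K35, 65C35, 60G55, 62B15.

## 1. Introduction

Genetic type particle systems are used to sample from Feynman-Kac measures in filtering, rare event analysis and computational physics. Their output is often treated as an independent sample. This article measures the error made in doing so for a block of $q$ particles, when $q$ increases with the population size $N$.

The classical estimate of the total variation distance between such a block and an independent sample is $O(q^2/N)$; see [3]. Del Moral, Doucet and Peters [4] computed the term of order $1/N$ for fixed $q$. They used product test functions for a family of selection rules, and continuous test functions for the simple genetic model. They also conjectured a version in total variation. For the simple genetic model and fixed $q$, Del Moral, Patras and Rubenthaler [7] then obtained expansions to every order, with remainders bounded in total variation. Related nonasymptotic estimates appear in [5, 6]. To our knowledge, the published estimates for arbitrary mutations give no information once $q\gg\sqrt N$.

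Larger blocks can be handled under regularity conditions. Karjalainen, Lee, Singh and Vihola [13] obtain the time uniform bound $O(\sqrt{q/N})$ when the mutation densities are bounded above and below. The rate $q/N$ was found by Lacker [15] for mean field diffusions, and by Han and Niles-Weed [11] for noisy permutation mixtures. The breakdown of chaos has been described in some other models. Duerinckx and Jabin [8] identify the limiting likelihood ratio for Newtonian mean field dynamics, and the limiting distance for $q$ proportional to $N$. The critical Curie-Weiss model is studied in [9].

We strengthen the expansion of [4] in two ways, for all the selection rules (1.1) below and with no condition on the mutations. Theorem 1.1 is a total variation expansion whose remainder is small whenever the first order term is small and $q=o(N^{2/3})$. Theorem 1.2 is not perturbative. It gives the asymptotic law of the likelihood ratio for all $q\le N^{1-\delta}$, whether or not the block is chaotic. We do not treat blocks proportional to $N$, and our constants are not uniform in time.

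Several of our tools are borrowed. Interaction graphs come from Graham and Méléard [10], and resampling a dependency set is a device from Stein's method. Lemma 3.1 is a standard decoupling argument [2]. Expanding a convolution exponential while keeping a Poisson factor for smoothing goes back to Le Cam [17] and Kerstan [14]. Identifying a likelihood ratio from a limit theorem and a matching second moment is the idea of small subgraph conditioning [18, 12].

This article is organized as follows. Subsections 1.1 to 1.3 present the models, the results and three illustrations. Section 2 contains a recursion in the block size and a comparison with a branching process. The two theorems are proved in Section 3. Section 4 deals with the size of the first order term, the illustrations, and the sharpness of the remainder.

### 1.1. Description of the models

Fix $n\ge1$ and standard Borel spaces $E_0,\dots,E_n$. We are given a probability $\eta_0$ on $E_0$, Markov transitions $M_{p+1}$ from $E_p$ into $E_{p+1}$, and positive potentials $G_p$ with $\sup G_p\le g\inf G_p$ for some $g<\infty$. The Feynman-Kac flow is
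$$\eta_{p+1}=\Phi_{p+1}(\eta_p),\qquad \Phi_{p+1}(m)=\Psi_p(m)M_{p+1},\qquad \Psi_p(m)(dx)=\frac{G_p(x)\,m(dx)}{m(G_p)}.$$
Choose constants $\epsilon_p\ge0$ with $\epsilon_pG_p\le1$, and set
$$\mathcal K_{p+1,m}(x,\cdot)=\epsilon_pG_p(x)M_{p+1}(x,\cdot)+(1-\epsilon_pG_p(x))\,\Phi_{p+1}(m).\tag{1.1}$$
The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Given the past, the $\xi^i_{p+1}$ are independent with laws $\mathcal K_{p+1,\eta_p^N}(\xi_p^i,\cdot)$, where $\eta_p^N=N^{-1}\sum_i\delta_{\xi_p^i}$. Thus a particle is accepted with probability $\epsilon_pG_p$, is otherwise replaced by a draw from $\Psi_p(\eta^N_p)$, and then mutates. The choice $\epsilon_p=0$ gives the simple genetic model. Path spaces, and hence genealogical trees, are included.

We write $E=E_n$, $\eta=\eta_n$ and $P_q=\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)$. We also set
$$\bar G_p=\frac{G_p}{\eta_p(G_p)},\qquad \rho_p=\epsilon_p\eta_p(G_p),\qquad R_{p+1}(x,\cdot)=\bar G_p(x)M_{p+1}(x,\cdot),$$
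and $R_{p,n}=R_{p+1}\cdots R_n$, with $R_{n,n}=Id$. Then $1/g\le\bar G_p\le g$ and $\eta_pR_{p,n}=\eta$.

For a signed measure, $\|\nu\|=\sup_{|F|\le1}|\nu(F)|$. For symmetric measures on powers of $E$, the product $\nu\nu'$ is the symmetrization of $\nu\otimes\nu'$. This product is commutative and associative, $\|\nu\nu'\|\le\|\nu\|\|\nu'\|$, and $\eta^q=\eta^{\otimes q}$. The letter $C$ denotes constants depending only on $(n,g)$.

### 1.2. Statement of main results

Put $\widetilde R_p(x,\cdot)=R_{p,n}(x,\cdot)-R_{p,n}(1)(x)\,\eta$, and define measures on $E$ and $E^2$ by
$$b=-\sum_{p<n}\int\eta_p(dx)\,\big[(1-\rho_p^2)R_{p,n}(1)(x)+\rho_p^2\bar G_p(x)\big]\,\widetilde R_p(x,\cdot),$$
$$\kappa=\sum_{p<n}(1-\rho_p^2)\int\eta_p(dx)\,\widetilde R_p(x,\cdot)^{\otimes2}.$$
In our notation, the first order operator of [4] is the measure
$$\mathcal M_q=q\,b\,\eta^{q-1}+\binom q2\kappa\,\eta^{q-2}.$$

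**Theorem 1.1.** *For all $2\le q\le N$,*
$$\Big\|P_q-\eta^q-\frac{\mathcal M_q}{N}\Big\|\le C\left(\frac{\|\mathcal M_q\|^2}{N^2}+\frac{q^3}{N^2}\right).\tag{1.2}$$

Subsection 4.3 shows that both terms are needed. The next corollary extends the conjecture of [4] to growing blocks.

**Corollary 1.2.** *For a fixed model with $\kappa\ne0$, and $2\le q=o(\sqrt N)$,*
$$\|P_q-\eta^q\|=(1+o(1))\,\|\mathcal M_q\|/N.$$

The exponent $1/2$ cannot be raised in general. When $\|\mathcal M_q\|$ is of order $q$, a remainder of order $(q^2/N)^2$ would give the conclusion only for $q=o(N^{1/3})$.

Our second result involves a branching process. An individual at $x\in E_p$ has a Bernoulli$(\rho_p\bar G_p(x))$ plus an independent Poisson$((1-\rho_p)\bar G_p(x))$ number of children. They are placed independently with law $M_{p+1}(x,\cdot)$. Start from one ancestor with law $\eta_0$. Let $\Gamma_k(A)$ be the expected number of ordered $k$-tuples of distinct individuals of generation $n$ whose positions lie in $A\subset E^k$. These measures do not involve $N$, and they are given explicitly in (2.6). For instance,
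$$\Gamma_1=\eta,\qquad\Gamma_2=\sum_{p<n}(1-\rho_p^2)\int\eta_p(dx)\,R_{p,n}(x,\cdot)^{\otimes2}.$$
Let $h_k\eta^k$ be the absolutely continuous part of $\Gamma_k$, and $\sigma_k$ the mass of its singular part.

Fix an integer $K\ge2$. Define a number $\beta$ and a finite measure $\Lambda$ on $[0,\infty)$ by
$$\beta=\sum_{k=2}^K\frac{q^k\sigma_k}{k!\,N^{k-1}},\qquad \Lambda(A)=\sum_{k=2}^K\frac{q^k}{k!}\,\eta^k\big(N^{1-k}h_k\in A\big).$$
Let $(x_i)$ be a Poisson process with intensity $\Lambda$, and set
$$\mathcal E=\exp\Big(-\beta-\int x\,\Lambda(dx)\Big)\prod_i(1+x_i).$$
For $0<\alpha<1$, put $\psi_\alpha(x)=1+\alpha x-(1+x)^\alpha$, which is comparable to $x\wedge x^2$. Then $\mathbb E\,\mathcal E^\alpha=e^{-I_\alpha(q)}$, where
$$I_\alpha(\lambda)=\sum_{k=2}^K\frac{\lambda^k}{k!}\left[\frac{\alpha\sigma_k}{N^{k-1}}+\eta^k\Big(\psi_\alpha\Big(\frac{h_k}{N^{k-1}}\Big)\Big)\right].$$

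**Theorem 1.3.** *Let $N\to\infty$ and $2\le q=o(N^{K/(K+1)})$. The model may vary with $N$, provided $n$ and $g$ stay fixed. Let $L$ be the density of the absolutely continuous part of $P_q$ with respect to $\eta^q$. For every continuous $\varphi$ on $[0,\infty)$ with $\varphi(x)=o(x)$ at infinity,*
$$\eta^q(\varphi(L))=\mathbb E\,\varphi(\mathcal E)+o(1).\tag{1.3}$$
*In particular, for $0<\alpha<1$,*
$$\tfrac12\|P_q-\eta^q\|=1-\mathbb E(1\wedge\mathcal E)+o(1),\qquad\eta^q(L^\alpha)=e^{-I_\alpha(q)}+o(1).\tag{1.4}$$

This is the likelihood ratio theorem announced above. Since $K$ is arbitrary, it covers every sequence $q\le N^{1-\delta}$. Informally, the $k$-subsets of the block act as independent observations, each contributing the factor $1+h_k/N^{k-1}$ to the likelihood.

### 1.3. Some illustrations

The following limits, for fixed $t>0$, are derived in Subsection 4.2.

**1.3.1. Genealogical trees.** For any fixed model and $q\sim t\sqrt N$,
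$$\tfrac12\|P_q-\eta^q\|\to1-e^{-\sigma_2t^2/2}.\tag{1.5}$$
For path particles with $\eta_0$ atomless, $\Gamma_2$ is carried by pairs of paths with the same starting point. It is therefore singular, and $\sigma_2=\sum_{p<n}(1-\rho_p^2)\,\eta_p(R_{p,n}(1)^2)$.

In the next two examples $n=1$, $G_0=1$ and $\epsilon_0=0$.

**1.3.2. Degenerate mutations.** Let $\eta_0$ be uniform on the sphere $\mathbb S^d$, $d\ge2$, and let $M_1(x,\cdot)$ be uniform on $\mathbb S^d\cap x^\perp$. For $q\sim tN^{d/(d+1)}$,
$$\frac{\|\mathcal M_q\|}N\to0,\qquad\tfrac12\|P_q-\eta^q\|\to1-\exp\Big(-\frac{t^{d+1}}{(d+1)!}\Big).\tag{1.6}$$
With $d=2$, the first order term thus misses the breakdown of chaos at $q\asymp N^{2/3}$.

**1.3.3. Heavy tailed discrete models.** Let $\eta_0(i)=c\,i^{-\gamma}$ on $\{1,2,\dots\}$, with $\gamma>1$, and let $M_1=Id$. For $q\sim tN^{1-1/(2\gamma)}$, the ratio $L$ converges in law under $\eta^q$ to a variable $L_\infty$ with
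$$\mathbb E L_\infty^\alpha=\exp\Big(-\frac{t^2c^{1/\gamma}}{2\gamma}\int_0^\infty\psi_\alpha(x)\,x^{1/\gamma-3}\,dx\Big),\qquad0<\alpha<1.\tag{1.7}$$

## 2. Preliminary results

We first treat blocks of one and two particles. We then relate blocks of consecutive sizes, and finally compare sparse samples of the particle system and of the branching process.

### 2.1. Fluctuation analysis of small blocks

We shall use the elementary bounds
$$\mathbb E\,\eta_p^N\le g^p\eta_p,\qquad\mathbb E\big(\eta_p^N(f)-\eta_p(f)\big)^2\le C\,\eta_p(f^2)/N.\tag{2.1}$$
The first follows from $\Phi_p(m)\le g\,mR_p$. For the second, assume $\eta_p(f)=0$. Given the past, $\eta^N_p(f)$ has variance at most $\Phi_p(\eta_{p-1}^N)(f^2)/N$ and mean at most $g|\eta^N_{p-1}(R_pf)|$ in absolute value. Since $\eta_{p-1}(R_pf)=0$ and $\eta_{p-1}((R_pf)^2)\le g\,\eta_p(f^2)$, induction applies.

For the simple genetic model, expansions of the following type are in [7]. We give a proof that covers (1.1).

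**Lemma 2.1.** *With $v=P_2-P_1^2$, we have $\|P_1-\eta-b/N\|+\|v-\kappa/N\|\le C/N^2$.*

**Proof:** Call a function of a probability measure $m$ *rational* if it is a finite sum of terms
$$m^{\otimes r}(F)\big/\big(m(\phi_1)\cdots m(\phi_{r'})\big),\qquad\phi_j>0.$$
We require the number of terms, $r$, $r'$, and the uniform norms of $F,\phi_j,1/\phi_j$ to be bounded in terms of $(n,g)$. This class is stable under composition with $\Phi_p$.

Given the past, $W=\eta_p^N-\Phi_p(\eta_{p-1}^N)$ is an average of $N$ independent centered measures of norm at most $2$. In the conditional mean of $W^{\otimes l}(F)$, a multi-index contributes nothing if some index occurs exactly once. This mean is therefore $O(\sup|F|\,N^{-\lceil l/2\rceil})$.

Let $U$ be rational. Expand its numerators exactly in $W$, and each reciprocal to third order, with error $O(W(\phi_j)^4)$. The linear terms have mean zero. The errors and the terms of degree at least three contribute $O(N^{-2})$. Hence
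$$\mathbb E[U(\eta_p^N)\mid\xi_{p-1}]=U(\Phi_p(\eta_{p-1}^N))+N^{-1}U'(\eta_{p-1}^N)+O(N^{-2}),\tag{2.2}$$
where $U'$ comes from the quadratic terms and is rational by (1.1). The same holds for $p=0$, with $W=\eta_0^N-\eta_0$. Evaluated at $\eta_{p-1}$, the conditional covariance of $\sqrt NW$ is
$$\mathrm{cov}_p(f,f')=\eta_p(ff')-\rho_{p-1}^2\,\eta_{p-1}(R_pf\;R_pf')$$
for $\eta_p$-centered $f,f'$. The second term is absent for $p=0$.

Iterate (2.2), applying it to the functions $U'$ as well. We get $\mathbb EU(\eta_n^N)=U(\eta)+N^{-1}\sum_{p\le n}a_p+O(N^{-2})$. Here $a_p$ is obtained by applying $\mathrm{cov}_p$ to the quadratic term in $W$ of $U$ evaluated at
$$\Phi_n\circ\cdots\circ\Phi_{p+1}(\eta_p+W)=\eta+\frac{W\widetilde R_p}{1+W(R_{p,n}1)}.$$
We have $\eta_p\widetilde R_p=0$, $R_p\widetilde R_p=\widetilde R_{p-1}$ and $R_p(R_{p,n}1-1)=R_{p-1,n}1-\bar G_{p-1}$. Taking $U(m)=m(F)$ and $U(m)=m^{\otimes2}(F)$ with $|F|\le1$ gives, in norm,
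$$P_1=\eta+\frac bN+O(N^{-2}),\qquad\mathbb E(\eta_n^N)^{\otimes2}=\eta^2+\frac{2b\eta+\kappa+\mathrm{diag}(\eta)-\eta^2}N+O(N^{-2}),$$
where $\mathrm{diag}$ denotes the image under $x\mapsto(x,x)$. We conclude with the identity $\mathbb E(\eta_n^N)^{\otimes2}=(1-1/N)P_2+\mathrm{diag}(P_1)/N$. ∎

### 2.2. Interaction graphs

**Proposition 2.2.** *With $P_0=1$, we have for $1\le j<N$*
$$\|P_{j+1}-P_1P_j-j\,v\,P_{j-1}\|\le Cj^2/N^2.\tag{2.3}$$

**Proof:** We realize selection by rejection sampling. For $p\ge1$, give the vertex $(p,i)$ independent uniform pairs $(Y_t,U_t)\in\{1,\dots,N\}\times[0,1]$, up to the first $t=\tau$ with $U_t\le1/g$. If particle $i$ is not accepted, its parent is the first $Y_t$ with
$$U_t\le G_{p-1}(\xi_{p-1}^{Y_t})/\sup G_{p-1}.$$
This occurs for some $t\le\tau$. Two more uniform variables drive acceptance and mutation. Let the label $\omega_i$ consist of $\xi^i_0$ and all the variables of the vertices $(p,i)$. The labels are i.i.d. Draw arrows from $(p,i)$ to $(p-1,i)$ and to $(p-1,Y_t)$, $t\le\tau$.

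Let $\omega'$ be an independent copy of $\omega$. Let $D_i$ be the set of indices visited from $(n,i)$ when the arrows of both $\omega$ and $\omega'$ are followed. Comparison with $n$ generations of a Galton-Watson tree gives $\mathbb E|D_i|^2\le C$.

Put $o=j+1$, and let $D$ be $D_o$ or $D_o\cup D_i$. Call $o$, and $i$ in the second case, its roots. The event $\{D=A\}$ depends only on the labels $(\omega_l,\omega'_l)_{l\in A}$. Replacing the labels in $D$ by fresh ones therefore produces an i.i.d. field, independent of $D$ and of the old labels in $D$. The explorations from an index $l$ in the old and new fields agree until they enter $D$.

By symmetry, the new exploration from $l$ visits a given index other than $l$ with probability at most $C/N$. So, given $D$ and its old labels, $D_l$ meets $D$ with probability at most $1_{l\in D}+C|D|/N$. Let $V\ge0$ be a function of $D$ and its old labels, invariant under relabelling of the indices other than the roots. If $l$ is not a root, a second use of symmetry yields
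$$\mathbb E[V1_{D_l\cap D\ne\emptyset}]\le C\,\mathbb E[V|D|]/N.\tag{2.4}$$
Set $H=\{i\le j:D_i\cap D_o\ne\emptyset\}$. Apply (2.4) first with $D=D_o\cup D_i$ and $V=1_{i\in H}$, and then with $D=D_o$ and $V=|D_o|$. Since $i$ and $o$ play symmetric roles, we obtain for distinct $i,l\le j$
$$\mathbb P\big(i\in H,\ D_l\cap(D_o\cup D_i)\ne\emptyset\big)\le\frac{C}N\,\mathbb E\big[2|D_o|1_{i\in H}\big]\le\frac C{N^2}.\tag{2.5}$$

Write $X_i=\xi_n^i$. Replace $\omega$ by $\omega'$ on the indices visited from $(n,o)$ along the arrows of $\omega$ alone, and let $\widetilde X_i$ be the resulting particles. The vector $(\widetilde X_i)_{i\le j}$ has law $P_j$ and is independent of $X_o$. Therefore
$$P_{j+1}-P_1\otimes P_j=\mathbb E\Big[\delta_{X_o}\otimes\Big(\bigotimes_{l\le j}\delta_{X_l}-\bigotimes_{l\le j}\delta_{\widetilde X_l}\Big)\Big].$$
We have $\widetilde X_i=X_i$ for $i\notin H$. When $|H|\le1$, the inner difference thus equals
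$$\sum_{i\le j}(\delta_{X_i}-\delta_{\widetilde X_i})\otimes\bigotimes_{l\le j,\ l\ne i}\delta_{X_l},$$
with each factor in its own coordinate. Otherwise the discrepancy has norm at most $2+2|H|\le3|H|(|H|-1)$. By (2.5), its mean is $O(j^2/N^2)$.

The measure $\delta_{X_o}\otimes(\delta_{X_i}-\delta_{\widetilde X_i})$ has mean $v$, vanishes unless $i\in H$, and is determined by the labels in $D_o\cup D_i$. In the $i$-th term, recompute $(X_l)_{l\le j,\,l\ne i}$ after refreshing these labels. The new vector has law $P_{j-1}$ and is independent of that measure. By (2.5), this substitution costs $O(j/N^2)$ for each $i$. Summing and symmetrizing gives (2.3). ∎

### 2.3. Tree measures and comparison with the branching process

The $m$-th factorial moment of the number of children of $x\in E_p$ is $w_p(m)\bar G_p(x)^m$, where
$$w_p(m)=(1-\rho_p)^m+m\rho_p(1-\rho_p)^{m-1}=\mathbb P(\mathrm{Bin}(m,\rho_p)\le1).$$
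A genealogy of $k$ individuals is a rooted tree with $k$ labelled leaves, all at depth $n$. Write $|u|$, $u^-$ and $m_u$ for the depth, the parent and the number of children of a vertex $u$. Sorting tuples by genealogy gives
$$\Gamma_k(F)=\sum_{\text{trees}}\ \prod_{|u|<n}w_{|u|}(m_u)\int\eta_0(dx_{\rm root})\prod_{|u|\ge1}R_{|u|}(x_{u^-},dx_u)\,F(x_{\rm leaves}).\tag{2.6}$$
A tree with $k+1$ leaves arises in exactly one way by attaching a new line to a tree with $k$ leaves, at one of at most $nk$ vertices. The weights $w_p$ are nonincreasing, $w_p(1)=1$, and integrating out the new line gives a factor $R_{p,n}(1)\le g^n$. Hence
$$\Gamma_{k+1}(\cdot\times E)\le ng^nk\;\Gamma_k.\tag{2.7}$$

Let $Z_p$ be generation $p$ of the branching process started from a Poisson process with intensity $N\eta_0$. The *$s$-thinning* of a population retains each individual independently with probability $s$, and records the unordered positions. We write $\mathrm{Poi}(\nu)$ for the law of a Poisson process, and recall the Hellinger bound
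$$\|\mathrm{Poi}(\nu)-\mathrm{Poi}(\nu')\|^2\le4\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2.\tag{2.8}$$
We also use the Barbour-Hall bound [1]: the law of a sum of independent Bernoulli$(r_i)$ variables is within $2\max_ir_i$, in norm, of the Poisson law with the same mean.

**Proposition 2.3.** *The laws of the $s$-thinnings of $\xi_n$ and $Z_n$ differ by at most $C\sqrt s$ in norm.*

**Proof:** Let $d_p(s)$ be this distance at time $p$. By the Barbour-Hall bound, $d_0(s)\le2s$. It suffices to prove that $d_{p+1}(s)\le d_p(gs)+C\sqrt s$ for $s\le1/(2g)$. Put $\theta=1-\rho_p$ and $\lambda=sN$.

Let $\mathcal B$ be the Markov kernel that gives each individual $x$, independently, a Bernoulli$(s\rho_p\bar G_p(x))$ plus a Poisson$(s\theta\bar G_p(x))$ number of children with law $M_{p+1}(x,\cdot)$. Applied to $Z_p$, it gives the $s$-thinning of $Z_{p+1}$. Each individual has children with probability at most $gs$, so $\mathcal B$ factors through the $gs$-thinning. The laws obtained by applying $\mathcal B$ to $\xi_p$ and to $Z_p$ thus differ by at most $d_p(gs)$.

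Now condition on $\xi_p$, and put $u_i=\epsilon_pG_p(\xi_p^i)$. In the $s$-thinning of $\xi_{p+1}$, let $A$ be the set of indices that are retained and accepted. It contains each $i$ independently with probability $su_i$, which matches the Bernoulli part of $\mathcal B$.

Given $A$, the number of retained and rejected indices is a sum of independent Bernoulli variables with parameters
$$r_i=s(1-u_i)/(1-su_i)\le s,\qquad i\notin A.$$
At a cost $2s$, replace it by a Poisson variable with mean $a=\sum_{i\notin A}r_i$. The corresponding particles are independent with law $\Phi_{p+1}(\eta_p^N)$. If the mean were $a'=\lambda\theta\,\eta_p^N(\bar G_p)$, we would obtain exactly the Poisson part of $\mathcal B$.

We have $\mathbb E[a\mid\xi_p]=\lambda\eta_p^N(1-\epsilon_pG_p)$ and $\mathrm{Var}(a\mid\xi_p)\le2s^2\sum_i(1-u_i)$. Since $\eta_p((1-\epsilon_pG_p)^2)\le\theta$, (2.1) gives
$$\mathbb E(a-\lambda\theta)^2+\mathbb E(a'-\lambda\theta)^2\le Cs\lambda\theta.$$
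If $\theta=0$, then $a=a'=0$ almost surely. Otherwise $a'\ge\lambda\theta/g$, and by (2.8) the change of mean costs at most $2\,\mathbb E(|a-a'|/\sqrt{a'})\le C\sqrt s$. ∎

## 3. Asymptotic properties of large blocks

Subsection 3.1 solves the recursion (2.3) and proves Theorem 1.1. Subsections 3.2 and 3.3 compute the likelihood ratio of a Poisson cluster process. Subsection 3.4 transfers the result to the particle system and proves Theorem 1.3.

### 3.1. The strong expansion

Taking norms term by term in (2.3) would lose a factor $e^{Cq^2/N}$. To avoid this, we use the cancellations in
$$u_r=\binom r2\|\kappa\,\eta^{r-2}\|.$$

**Lemma 3.1.** *For $2\le r\le q$, we have $u_r/r\le192\,u_q/q$.*

**Proof:** The norms are limits of their values on finer and finer finite partitions of $E$, so we may assume that $E$ is finite. The marginals of $\kappa$ vanish, and those of $|\kappa|$ are at most $C\eta$. Hence $\kappa=h\,\eta^2$, with $h$ symmetric and centered in each variable. For independent $Y_i,Y_i'$ with law $\eta$, we have $u_r=\mathbb E|\sum_{i<j\le r}h(Y_i,Y_j)|$. Set $v_r=\mathbb E|\sum_{i,j\le r}h(Y_i,Y'_j)|$.

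By Jensen's inequality $u_r$ is nondecreasing, which settles the case $r>q/2$. A uniformly random bipartition separates each pair with probability $1/2$, so Jensen's inequality also gives $u_r\le2v_r$. Splitting $2r$ variables into halves gives $v_r\le u_{2r}+2u_r\le3u_{2r}$.

For i.i.d. centered variables $A_i$, symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum_{i\le t}A_i\Big|\ge8^{-1/2}\,\mathbb E\Big(\sum_{i\le t}A_i^2\Big)^{1/2}\ge\sqrt{t/8}\;\mathbb E|A_1|.$$
Apply this to $t$ blocks of $Y$ given $Y'$, and then to $t$ blocks of $Y'$ given $Y$. We obtain $v_{tr}\ge tv_r/8$. For $r\le q/2$, the choice $t=\lfloor q/(2r)\rfloor\ge q/(4r)$ gives $u_r\le48u_q/t\le192\,ru_q/q$. ∎

**Proof of Theorem 1.1:** Put $\Delta=\|\mathcal M_q\|/N$ and $\varepsilon=q^3/N^2$, and note that $q/N\le\sqrt\varepsilon$. The left side of (1.2) is at most $2+\Delta$. We may therefore assume that $\Delta$ and $\varepsilon$ are below a small constant depending on $(n,g)$.

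Lemma 2.1 gives
$$\|vP_1^{r-2}-\kappa\,\eta^{r-2}/N\|\le Cr/N^2.\tag{3.1}$$
Moreover $u_q/N\le\Delta+Cq/N$. By Lemma 3.1,
$$D:=\max_{2\le r\le q}qr\,\|vP_1^{r-2}\|\le C(\Delta+\sqrt\varepsilon).$$
In particular, we may assume that $2eD\le1/2$.

Let $\mathcal R_{j+1}$ be the measure inside the norm in (2.3). Solving the linear recursion gives
$$P_q=U_0+\sum_{l=2}^q\mathcal R_l\,U_l,\qquad U_l=\sum_{0\le m\le(q-l)/2}a_l(m)\,v^mP_1^{\,q-l-2m}.$$
Here $a_l(0)=1$, and $a_l(m)$ is the sum of $j_1\cdots j_m$ over $l<j_1<\dots<j_m<q$ with no two of the $j_i$ consecutive. With $r=q-l$, we have $a_l(m)\le(qr)^m/m!$.

For $1\le m\le r/2$, share the factors $P_1$ among the $m$ factors $v$. With $t=\lfloor r/m\rfloor\ge\max(2,r/(2m))$,
$$a_l(m)\,\|v^mP_1^{r-2m}\|\le\frac{(qr)^m}{m!}\|vP_1^{t-2}\|^m\le\frac{(2mD)^m}{m!}\le(2eD)^m.$$
Hence $\|U_l\|\le2$. Since $a_0(1)=\binom q2$ and $\sum_l\|\mathcal R_l\|\le C\varepsilon$,
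$$\Big\|P_q-P_1^q-\binom q2vP_1^{q-2}\Big\|\le2(2eD)^2+C\varepsilon\le C(\Delta^2+\varepsilon).$$
Lemma 2.1 gives $\|P_1^q-\eta^q-qb\eta^{q-1}/N\|\le Cq^2/N^2$. Together with (3.1) for $r=q$, this proves (1.2). ∎

### 3.2. Cluster processes with bounded correlations

Fix $0<\alpha<1$. For a finite measure $P$ and a probability $Q$, put $A_\alpha(P,Q)=\int dP^\alpha dQ^{1-\alpha}$. Applying a Markov kernel to both arguments does not decrease $A_\alpha$. By Hölder's inequality,
$$|A_\alpha(P,Q)-A_\alpha(P',Q)|\le\|P-P'\|^\alpha.\tag{3.2}$$
The analogous bound, with exponent $1-\alpha$, holds in the second argument when $P$ is a probability.

Finite signed measures on finite configurations of points of $E$ form a commutative Banach algebra under the convolution $*$ associated with superposition. Put $\mathbf e(J)=\exp_*(J-J(1)\delta_\emptyset)$. For $J\ge0$, this is the law of the union of a Poisson process of clusters with intensity $J$. Its factorial cumulant measures are the factorial moment measures of $J$. We regard a measure $\mu$ on $E$ as a measure on singletons, so that $\mathbf e(\mu)=\mathrm{Poi}(\mu)$.

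In this subsection we are given, for each $N$, a finite measure $\mu$ on $E$ and a finite measure $J$ on clusters with between $2$ and $K$ points. We assume that the first moment measure $\nu$ of $J$ is at most $\mu/2$. We also assume that its factorial moment measures of orders $2\le k\le K$ are $f_k\mu^k$, where, for a fixed $T\ge1$,
$$f_k\le T,\qquad\mu^k(f_k^2)=O(1),\qquad\operatorname*{ess\,sup}_{y\in E^r}\int f_k(y,z)\,\mu^{k-r}(dz)\to0\quad(1\le r<k).\tag{3.3}$$

**Lemma 3.2.** *Fix a finite connected hypergraph with vertex set $V$, whose edges have between $2$ and $K$ vertices and may be repeated. Suppose that each vertex lies in at least two edges. Then $\int\prod_ef_{|e|}(y_e)\,d\mu^V$ is $O(1)$. It tends to zero unless all the edges coincide.*

**Proof:** Order the edges so that the first has minimal size and each later one meets an earlier one. Multiply the factors in this order, and integrate out each variable after its last occurrence. We follow the $L^2$ norm of the resulting function. After the first edge it is $O(1)$.

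Write a later edge as $e=A\cup B\cup B'$. Here $A$ contains the old vertices that occur for the last time, $B$ the other old vertices, and $B'\ne e$ the new vertices. All new vertices occur again later. For fixed $y_B$, this step applies the operator $L^2(\mu^A)\to L^2(\mu^{B'})$ with kernel $f_{|e|}$.

If $A=e$, its norm is $O(1)$ by the Cauchy-Schwarz inequality. Otherwise Schur's test bounds its squared norm by
$$\Big(\operatorname{ess\,sup}\int f_{|e|}\,d\mu^A\Big)\Big(\operatorname{ess\,sup}\int f_{|e|}\,d\mu^{B'}\Big).$$
By (3.3), each factor is at most $T$ if its index set is empty, and is $o(1)$ otherwise. If the edges do not all coincide, the minimality of the first edge forces $B'\ne\emptyset$ at some step. ∎

For a configuration $\omega$ and a bounded function $u$ on $E^k$, set
$$\mathcal I_k(u)(\omega)=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}\int u(y)\,\omega^{(|A|)}(dy_A)\,\mu^{k-|A|}(dy_{A^c}),$$
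where $\omega^{(r)}$ counts ordered $r$-tuples of distinct individuals. Let $\nabla_yF(\omega)=F(\omega+\delta_y)-F(\omega)$, and $\nabla^k_y=\nabla_{y_1}\cdots\nabla_{y_k}$. Under $\mathrm{Poi}(\mu)$, the Mecke formula and the isometry for multiple integrals [16, Chapters 4 and 12] give
$$\mathbb E[F\,\mathcal I_k(u)]=\int\mathbb E[\nabla_y^kF]\,u(y)\,\mu^k(dy),\qquad\mathbb E[\mathcal I_k(u)\mathcal I_l(u')]=1_{k=l}\sum_{\pi}\mu^k(u\cdot u'\circ\pi).\tag{3.4}$$
Here $F$ is bounded and $\pi$ runs over the permutations of the coordinates.

**Proposition 3.3.** *Let $\Pi_t=\mathbf e(\mu-t\nu+tJ)$, $0\le t\le1$. Under the above assumptions,*
$$A_\alpha(\Pi_1,\Pi_0)=\exp\Big(-\sum_{k=2}^K\frac1{k!}\,\mu^k(\psi_\alpha(f_k))\Big)+o(1).$$

**Proof:** Let $\Lambda_f=\sum_k(\mu^k\circ f_k^{-1})/k!$. Passing to subsequences, we may assume that $x^2\Lambda_f(dx)$ converges weakly on $[0,T]$. Let $S$ be the limit of its mass $\sum_k\mu^k(f_k^2)/k!$.

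*Step 1: an approximate density.* We have $\Pi_t=\Pi_0*\exp_*(t\mathcal A)$, with $\mathcal A=J-\nu-(J(1)-\nu(1))\delta_\emptyset$. For a cluster $\zeta$, the value $F(\omega+\zeta)$ is the sum of the iterated differences of $F$ at $\omega$ over all subsets of $\zeta$. The terms of orders zero and one cancel in $\mathcal A$, so that
$$(\delta_\omega*\mathcal A)(F)=\sum_{k=2}^K\frac1{k!}\int\nabla_y^kF(\omega)\,f_k(y)\,\mu^k(dy).$$
By (3.4), $\Pi_0*\mathcal A^{*m}=V_m\Pi_0$, where $V_0=1$ and
$$V_m=\sum_{2\le k_1,\dots,k_m\le K}\frac{\mathcal I_{k_1+\dots+k_m}(f_{k_1}\otimes\cdots\otimes f_{k_m})}{k_1!\cdots k_m!}.$$
The isometry expresses $\Pi_0(V_mV_{m'})$ as a finite sum of hypergraph integrals, with every vertex in exactly two edges. By Lemma 3.2, only those survive in which every component consists of two equal edges. Counting them gives
$$\Pi_0(V_mV_{m'})\to1_{m=m'}\,m!\,S^m.$$
Consequently $L_r=\sum_{m<r}V_m/m!$ satisfies
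$$\limsup_N\Pi_0(L_r^2)\le e^S.\tag{3.5}$$

Since $\nu\le\mu/2$, each $\Pi_t$ is the convolution of $\mathrm{Poi}(\mu/2)$ with a probability. Taylor's formula in $t$ thus gives
$$\|\Pi_1-L_r\Pi_0\|\le\|\mathrm{Poi}(\mu/2)*\mathcal A^{*r}\|/r!.$$
The last measure has a density with respect to $\mathrm{Poi}(\mu/2)$, given by the formula for $V_r$ with $(\mu/2,2^kf_k)$ in place of $(\mu,f_k)$. By (3.4), its second moment is at most $2^{Kr}\Pi_0(V_r^2)$. Hence
$$\limsup_N\|\Pi_1-L_r\Pi_0\|\le\varepsilon_r:=(2^KS)^{r/2}/\sqrt{r!},\tag{3.6}$$
and $\varepsilon_r\to0$ as $r\to\infty$.

*Step 2: a limit theorem under both laws.* Put $l_k=\log(1+f_k)\in[0,f_k]$, and consider the statistic
$$\ell=\sum_{k=2}^K\frac1{k!}\big[\mathcal I_k(l_k)-\mu^k(f_k-l_k)\big].$$
We compute its cumulants under $\Pi_t$, whose factorial cumulant measures are $\mu$ and $tf_k\mu^k$, $2\le k\le K$.

Expand a product of $r$ factors $\mathcal I_k(l_k)$ according to which variables of different factors denote the same individual. Then write each factorial moment measure as a sum, over partitions, of products of factorial cumulant measures. This gives a sum of hypergraph integrals. The $r$ factors supply edges carrying $l_k$, and the blocks of size $k\ge2$ supply disjoint edges carrying $tf_k$.

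The alternating signs in $\mathcal I_k$ cancel exactly the terms with a vertex lying in only one edge. The integrals factor over connected components, so the $r$-th cumulant is the sum of the connected terms.

By Lemma 3.2, only the terms with all edges equal survive. For each $k$, there are $(k!)^{r-1}$ ways of identifying the variables of the $r$ factors. The additional edge $tf_k$ is optional for $r\ge2$ and compulsory for $r=1$. Up to $o(1)$, the cumulants of $\ell$ are therefore
$$\int\big[(1+tx)\log(1+x)-x\big]\Lambda_f(dx)\quad(r=1),\qquad\int(1+tx)\log^r(1+x)\,\Lambda_f(dx)\quad(r\ge2).$$
These are exactly the cumulants of $\sum_i\log(1+x_i)-\int x\,\Lambda_f(dx)$, when $(x_i)$ is a Poisson process with intensity $(1+tx)\Lambda_f(dx)$. For $t\in\{0,1\}$, the moment generating function of this variable at $z\in\mathbb R$ is
$$\exp\int\big[(1+x)^{z+t}-1-(z+t)x\big]\Lambda_f(dx).$$
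It converges for every $z$, because the integrand divided by $x^2$ is continuous on $[0,T]$.

The limit laws $\varrho_0,\varrho_1$ thus have all exponential moments, and $\varrho_1(dx)=e^x\varrho_0(dx)$. Moreover
$$\int e^{2x}\varrho_0(dx)=e^S,\qquad\int e^{\alpha x}\varrho_0(dx)=\lim_Ne^{-\Lambda_f(\psi_\alpha)}.\tag{3.7}$$
By the method of moments, the law of $\ell$ under $\Pi_t$ converges to $\varrho_t$, for $t=0,1$.

*Step 3: identification.* Let $\chi(x)=e^x\wedge z$, with $z>0$. By (3.6) and Step 2,
$$\liminf_N\Pi_0(L_r\chi(\ell))\ge\int\chi(x)e^x\varrho_0(dx)-z\varepsilon_r.$$
Expanding the square and using (3.5) and (3.7), we get
$$\limsup_N\Pi_0\big((L_r-\chi(\ell))^2\big)\le\int(e^x-\chi(x))^2\varrho_0(dx)+2z\varepsilon_r.$$
Use (3.6) again and let $r\to\infty$. This gives
$$\limsup_N\|\Pi_1-\chi(\ell)\Pi_0\|^2\le\int(e^x-\chi(x))^2\varrho_0(dx),$$
and the right side tends to zero as $z\to\infty$. On the other hand, $A_\alpha(\chi(\ell)\Pi_0,\Pi_0)\to\varrho_0(\chi^\alpha)$. The result follows from (3.2) and (3.7). ∎

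### 3.3. Unbounded and singular correlations

Let $s=\lambda/N$ and $\mu=\lambda\eta$, and let $\Pi^\lambda$ be the law of the $s$-thinning of $Z_n$. Grouping individuals by ancestor gives $\Pi^\lambda=\mathbf e(J)$, for a measure $J$ on nonempty clusters with factorial moment measures $\mathcal C_k=Ns^k\Gamma_k$. In particular $\mathcal C_1=\mu$, and (2.7) becomes
$$\mathcal C_{k+1}(\cdot\times E)\le Cks\,\mathcal C_k.\tag{3.8}$$

**Proposition 3.4.** *If $\lambda^{K+1}/N^K\to0$ and $I_\alpha(\lambda)=O(1)$, then*
$$A_\alpha(\Pi^\lambda,\mathrm{Poi}(\mu))=e^{-I_\alpha(\lambda)}+o(1).$$

**Proof:** The first assumption gives $s\to0$ and $\mathcal C_{K+1}(1)\to0$. For $2\le k\le K$, take a symmetric version of $c_k=N^{1-k}h_k$. Set it equal to $+\infty$ on a symmetric $\eta^k$-null set carrying the singular part of $\Gamma_k$. Then $\mathcal C_k=c_k\mu^k$ on $\{c_k<\infty\}$. The second assumption says that $\mathcal C_k(1\wedge c_k)=O(1)$.

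Fix $T\ge1$. Call a set of $k$ individuals *heavy* if $2\le k\le K$ and $c_k>T$ at their positions. Put
$$c_k^T=c_k1_{c_k\le T},\qquad\beta_T=\sum_{k=2}^K\mathcal C_k(c_k>T)/k!.$$
The number $\beta_T$ is bounded uniformly in $N$ and $T$, and $\mu^k((c_k^T)^2)=O(T)$.

Split $J=J^1+J^{\rm g}+J^{\rm b}$ into singletons, good clusters and bad clusters. A cluster is good if it has between $2$ and $K$ points and no heavy subset. By (3.8), the first moment measures of the last two parts satisfy
$$\nu^{\rm g}+\nu^{\rm b}\le\mathcal C_2(\cdot\times E)\le Cs\mu.$$

*Step 1: bad clusters.* The number $\beta_T$ is the $J$-integral of the number of heavy subsets. By (3.8), proper subsets contribute at most
$$\sum_{k=2}^K\mathcal C_{k+1}(\{c_k>T\}\times E)/k!=O(s).\tag{3.9}$$
The clusters with more than $K$ points, even weighted by their size, have mass at most $\mathcal C_{K+1}(1)=o(1)$. Hence $J^{\rm b}(1)=\beta_T+o(1)$ and $\nu^{\rm b}(1)=O(1)$.

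According to whether a bad cluster occurs, write
$$\Pi^\lambda=e^{-J^{\rm b}(1)}\,\mathbf e(\mu-\nu^{\rm g}-\nu^{\rm b}+J^{\rm g})+\Pi',\qquad\Pi'\ge0.$$
Up to a mass $o(1)$, the measure $\Pi'$ is carried by the configurations with a heavy subset. These have $\mathrm{Poi}(\mu)$-probability at most $\sum_k\mu^k(c_k>T)/k!\le\beta_T/T$. Hölder's inequality gives $A_\alpha(\Pi',\mathrm{Poi}(\mu))\le(\beta_T/T)^{1-\alpha}+o(1)$.

By (2.8), the squared distance between $\mathrm{Poi}(\mu-\nu^{\rm g}-\nu^{\rm b})$ and $\mathrm{Poi}(\mu-\nu^{\rm g})$ is $O(s\,\nu^{\rm b}(1))=o(1)$. Set $\Pi_1=\mathbf e(\mu-\nu^{\rm g}+J^{\rm g})$. The subadditivity of $x^\alpha$ and (3.2) now yield
$$A_\alpha(\Pi^\lambda,\mathrm{Poi}(\mu))=e^{-\alpha\beta_T}A_\alpha(\Pi_1,\mathrm{Poi}(\mu))+O(T^{\alpha-1})+o(1).\tag{3.10}$$

*Step 2: good clusters.* The factorial moment measures of $J^{\rm g}$ have densities $f_k\le c_k^T$. For $1\le r<k$, the marginal of $f_k\mu^k$ on $r$ coordinates is at most $O(s)\,\mathcal C_r$, by (3.8). It is carried by $\{c_r\le T\}$, with $c_1=1$, so its density is $O(sT)$. Thus (3.3) holds, and Proposition 3.3 applies to $\Pi_1$.

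The measure $(c_k^T-f_k)\mu^k$ counts the $k$-tuples that are not heavy and lie in a bad cluster. Such a cluster either has more than $k$ points, or equals the tuple and has a heavy proper subset. By (3.8) and (3.9),
$$\mu^k\big((c_k^T-f_k)^2\big)\le\mu^k\big(c_k^T(c_k^T-f_k)\big)\le\mathcal C_{k+1}(c_k^T\otimes1)+O(sT)=O(sT).$$
Since $|\psi_\alpha(x)-\psi_\alpha(y)|\le(x+y)|x-y|$, we may replace $f_k$ by $c_k^T$ in the conclusion of Proposition 3.3. Finally, $|\psi_\alpha(x)-\alpha x|\le x^\alpha$ gives
$$\Big|I_\alpha(\lambda)-\alpha\beta_T-\sum_{k=2}^K\frac{\mu^k(\psi_\alpha(c_k^T))}{k!}\Big|\le T^{\alpha-1}\beta_T.$$
Insert these estimates in (3.10), let $N\to\infty$, and then let $T\to\infty$. ∎

### 3.4. The likelihood ratio of a particle block

**Proof of Theorem 1.3:** We first show that
$$A_\alpha(P_q,\eta^q)=e^{-I_\alpha(q)}+o(1).\tag{3.11}$$
We argue along subsequences. If $q$ is bounded, both sides tend to one, by Theorem 1.1 and the bound $I_\alpha(q)=O(1/N)$. Assume that $q\to\infty$, and put $\lambda_\pm=q(1\pm q^{-1/3})$.

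By exchangeability, the $(\lambda/N)$-thinning of $\xi_n$ has the law of the first $\mathrm{Bin}(N,\lambda/N)$ particles, unordered, with an independent count. With probability tending to one, this count is at most $q$ if $\lambda\le\lambda_-$, and at least $q$ if $\lambda=\lambda_+$. Its law is also within $2\lambda/N$ of the Poisson law with mean $\lambda$.

By Proposition 2.3, keeping a binomial number of coordinates (at most $q$) therefore maps $(P_q,\eta^q)$ to within $o(1)$ of $(\Pi^\lambda,\mathrm{Poi}(\lambda\eta))$, for $\lambda\le\lambda_-$. Likewise, drawing $q$ points without replacement maps $(\Pi^{\lambda_+},\mathrm{Poi}(\lambda_+\eta))$ to within $o(1)$ of $(P_q,\eta^q)$. Hence, for $\lambda\le\lambda_-$,
$$A_\alpha(\Pi^{\lambda_+},\mathrm{Poi}(\lambda_+\eta))-o(1)\le A_\alpha(P_q,\eta^q)\le A_\alpha(\Pi^\lambda,\mathrm{Poi}(\lambda\eta))+o(1).\tag{3.12}$$

The function $I_\alpha$ is a polynomial of degree at most $K$ with nonnegative coefficients. If $I_\alpha(q)$ is bounded, then $I_\alpha(\lambda_\pm)=I_\alpha(q)+o(1)$, and Proposition 3.4 gives (3.11). If $I_\alpha(q)\to\infty$, fix $z>0$ and choose $\lambda$ with $I_\alpha(\lambda)=z$. Then $\lambda/q\to0$, so (3.12) and Proposition 3.4 give $\limsup A_\alpha(P_q,\eta^q)\le e^{-z}$. Since $z$ is arbitrary, (3.11) holds in this case too.

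We have proved that $\eta^q(L^\alpha)-\mathbb E\,\mathcal E^\alpha\to0$ for all $0<\alpha<1$. Both $L$ and $\mathcal E$ have mean at most one. Their laws are therefore tight, and continuous functions that are $o(x)$ are uniformly integrable under them. Along a subsequence where both laws converge, the two limits have the same moments of all orders $\alpha\in(0,1)$. By uniqueness of the Mellin transform they agree on $(0,\infty)$, and hence also at $0$. This proves (1.3). For (1.4), use $\frac12\|P_q-\eta^q\|=1-\eta^q(1\wedge L)$. ∎

## 4. First order estimations and sharpness

### 4.1. The size of the first order term

**Proof of Corollary 1.2:** The measure $b$ has mass zero and a bounded density with respect to $\eta$, so $\|qb\eta^{q-1}\|\le C\sqrt q$. Lemma 3.1 gives $u_q\ge q\|\kappa\|/384$. Also $\mathcal M_q\ne0$ for every $q\ge2$, since
$$\mathcal M_q(f\otimes f'\otimes1\otimes\cdots\otimes1)=\kappa(f\otimes f')$$
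for centered $f,f'$. Thus $cq\le\|\mathcal M_q\|\le Cq^2$, for some $c>0$ depending on the model. The right side of (1.2), divided by $\|\mathcal M_q\|/N$, is then $O(q^2/N)$. ∎

### 4.2. Computation of the profiles

As in Subsection 3.4, the limit law of $L$ is determined by the limits of $I_\alpha(q)$, $0<\alpha<1$.

For (1.5), take $K=2$. Dominated convergence gives $N\eta^2(\psi_\alpha(h_2/N))\to0$. Hence $I_\alpha(q)\to\alpha\sigma_2t^2/2$, and $L$ converges in law to the constant $e^{-\sigma_2t^2/2}$.

For (1.6), take $K=d+1$. Here $\eta$ is uniform, and $\Gamma_k$ is the law of $k$ conditionally independent uniform points on a random great subsphere. Any $d+1$ such points are linearly dependent, so $\Gamma_{d+1}$ is singular with mass one.

For $2\le k\le d$, the linear Blaschke-Petkantschin formula [19, Section 7.2] shows that $\Gamma_k$ has a density proportional to $1/\mathrm{Vol}_k$. Here $\mathrm{Vol}_k$ is the volume of the parallelepiped spanned by the points. Under $\eta^k$, its square is a product of independent $\mathrm{Beta}((d+1-i)/2,\,i/2)$ variables, $1\le i<k$. Thus $h_k\in L^r(\eta^k)$ for all $r<2$.

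Choose $2d/(d+1)<r<2$. The terms of $I_\alpha(q)$ with $k\le d$ are $O(q^kN^{-(k-1)r})=O((q/N^{r/2})^k)$, and tend to zero. Hence $I_\alpha(q)\to\alpha t^{d+1}/(d+1)!$, which gives the second limit in (1.6).

In this model $b=0$ and $\kappa=(h_2-1)\eta^2$. Split $h_2$ at level $q$ and center each part in both variables. Orthogonality for the bounded part and the triangle inequality for the other give
$$\|\mathcal M_q\|\le q\,\eta^2(h_2^21_{h_2\le q})^{1/2}+2q^2\eta^2(h_21_{h_2>q})=O(q^{1+\delta})\tag{4.1}$$
for every $\delta>0$. This proves the first limit in (1.6).

For (1.7), choose $K$ with $K/(K+1)>1-1/(2\gamma)$. The density $h_k$ equals $\eta(i)^{1-k}$ at $(i,\dots,i)$ and vanishes elsewhere. With $x_i=i^\gamma/(cN)$,
$$I_\alpha(q)=\sum_{k=2}^K\frac{(q/N)^k}{k!}\sum_{i\ge1}x_i^{-k}\psi_\alpha(x_i^{k-1}).$$
The summands are $O(1\wedge x_i^{-1})$, so each inner sum is $O(N^{1/\gamma})$ and the terms with $k\ge3$ tend to zero. The term $k=2$ is a Riemann sum, whose limit gives (1.7).

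### 4.3. Sharpness of the remainder

In both examples below $n=1$, $G_0=1$ and $\epsilon_0=0$. The parents of the $q$ particles are then independent and uniform in $\{1,\dots,N\}$.

First let $\eta_0$ be uniform on $[0,1]$ and $M_1=Id$, so that $\|\mathcal M_q\|\le q^2$. The tuples with at most $q-2$ distinct values form a null set for $\eta^q$ and $|\mathcal M_q|$. Their $P_q$-probability is at least
$$3\binom q4\frac{N(N-1)\cdots(N-q+3)}{N^q},$$
which is of order $q^4/N^2$ for $4\le q\le\sqrt N$. So (1.2) is attained up to a constant, and its first term cannot be removed.

Next take the model of Subsection 1.3.2 with $d=2$. The tuples containing three points on a great circle form a null set for $\eta^q$ and $|\mathcal M_q|$. Their $P_q$-probability is at least the probability that three particles share a parent. For $3\le q\le N^{2/3}$, the number of such triples has first and second moments of order $q^3/N^2$. This probability is therefore of order $q^3/N^2$.

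By (4.1), $\|\mathcal M_q\|^2=o(q^3)$ as $q\to\infty$. Thus (1.2) is again attained, and its second term cannot be removed. For $q=\lfloor N^a\rfloor$ with $1/2<a\le2/3$, the same estimates give $\|\mathcal M_q\|/N=o(\|P_q-\eta^q\|)$. The exponent $1/2$ in Corollary 1.2 is therefore optimal.

## REFERENCES

[1] A. D. Barbour and P. Hall, On the rate of Poisson convergence, *Math. Proc. Cambridge Philos. Soc.*, vol. 95, pp. 473–480, 1984.

[2] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

[3] P. Del Moral, *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, 2004.

[4] P. Del Moral, A. Doucet and G. W. Peters, Sharp propagation of chaos estimates for Feynman-Kac particle models, *Theory Probab. Appl.*, vol. 51, pp. 459–485, 2007. Preprint title: Asymptotic and increasing propagation of chaos expansions for genealogical particle models.

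[5] P. Del Moral and A. Jasra, A sharp first order analysis of Feynman-Kac particle models, Part I: Propagation of chaos, *Stochastic Process. Appl.*, vol. 128, 2018.

[6] P. Del Moral, R. Kohn and F. Patras, On particle Gibbs samplers, *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 52, pp. 1687–1733, 2016.

[7] P. Del Moral, F. Patras and S. Rubenthaler, Tree based functional expansions for Feynman-Kac particle models, *Ann. Appl. Probab.*, vol. 19, pp. 778–825, 2009.

[8] M. Duerinckx and P.-E. Jabin, Approximate Liouville flow method for mean field, arXiv:2612.40996.

[9] N. Gantert, M. Löwe and K. Schnappinger, When does propagation of chaos in the critical Curie-Weiss model stop?, arXiv:2609.02464.

[10] C. Graham and S. Méléard, Stochastic particle approximations for generalized Boltzmann models and convergence estimates, *Ann. Probab.*, vol. 25, pp. 115–132, 1997.

[11] Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.

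[12] S. Janson, Random regular graphs: asymptotic distributions and contiguity, *Combin. Probab. Comput.*, vol. 4, pp. 369–405, 1995.

[13] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola, On the forgetting of particle filters, arXiv:2309.08517.

[14] J. Kerstan, Verallgemeinerung eines Satzes von Prochorow und Le Cam, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 2, pp. 173–179, 1964.

[15] D. Lacker, Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions, *Probab. Math. Phys.*, vol. 4, pp. 377–432, 2023.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[17] L. Le Cam, An approximation theorem for the Poisson binomial distribution, *Pacific J. Math.*, vol. 10, pp. 1181–1197, 1960.

[18] R. W. Robinson and N. C. Wormald, Almost all regular graphs are Hamiltonian, *Random Structures Algorithms*, vol. 5, pp. 363–374, 1994.

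[19] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, 2008.

*Note on numbering: the likelihood ratio result called Theorem 1.2 in the fourth paragraph of the introduction is Theorem 1.3.*
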